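# Generalization Gaps and Optimal Source Task Selection for Temporal Transfer Learning in Finite-State Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Temporal transfer learning trains policies at a few guidance hold durations and reuses them at the others. Its existing analysis assumes that the generalization gap is linear and symmetric, with a given slope. This paper asks what gap the dynamics actually permit. For every continuous-time control system with $n$ states, we show that the performance of every stationary policy is Lipschitz in the *logarithm* of the hold duration. The constant is $n^{3/2}$ up to logarithmic factors in $n$ and the horizon, whatever the transition rates, and the exponent $3/2$ is optimal. The gap is also asymmetric: an optimal policy transfers from coarse to fine with a slope independent of the horizon, and no such bound holds from fine to coarse. Finally, we show that $\widetilde\Theta(n^{3/2}/\sqrt\varepsilon)$ source tasks are necessary and sufficient for average suboptimality $\varepsilon$, in the worst case over systems and policy classes. Cubically spaced sources attain this rate, while uniformly spaced sources can need $\widetilde\Omega(n^{3/2}/\varepsilon)$.

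## I. Introduction

Advisory systems for human drivers cannot update their guidance continuously. They issue an action and hold it for a duration $\delta$ [2]. The suitable duration varies between drivers, and training a policy for every $\delta$ is expensive. Cho, Li, Kim, and Wu [1] therefore train on a few source durations and transfer zero-shot to the rest. They propose a greedy selection rule (GTTL) and a uniformly spaced coarse-to-fine rule (CTTL).

Their guarantees assume that transfer from $\delta_S$ to $\delta_T$ costs $\theta|\delta_S-\delta_T|$. However, these tasks are not an arbitrary family, because they all sample one physical system. This raises a question: *how much transfer between hold durations is guaranteed by that fact alone?*

The usual simulation lemma gives little. Its bound grows linearly with both the horizon and the fastest transition rate. We show that the rates can be removed entirely and that the horizon enters only through its logarithm. The contributions are threefold:

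- **The gap.** We determine its worst-case slope in $\log\delta$, which is $n^{3/2}$ up to logarithmic factors. The main tool is an inequality for time derivatives of transition probabilities in arbitrary finite Markov chains.
- **Its asymmetry.** We prove that coarse-to-fine transfer of optimal policies is horizon-free and that fine-to-coarse transfer is not.
- **Source selection.** We give a fixed schedule that is minimax optimal up to logarithmic factors. Its suboptimality with $K$ sources decays as $K^{-2}$, whereas GTTL and CTTL can be limited to $K^{-1}$.

## II. Related Work

### A. Action Persistent MDPs

Metelli *et al.* [3] bound the loss caused by repeating actions. Their bound carries the horizon factor $1/(1-\gamma)$, and they control it by assuming that the system evolves slowly. Tallec *et al.* [4] study the limit of short holds. We compare any two durations and make no assumption on speed.

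### B. Source Task Selection

Model-based transfer learning [5] extends [1] and keeps the linear gap as an assumption. Zhou *et al.* [6] test for such structure from data. Cho *et al.* [7] formalize and estimate the number of sources needed to cover a task space. For hold durations, we derive both the gap and the number of sources from the size of the system.

### C. Sensitivity of Markov Chains

When a parameter multiplies some rates of an $n$-state chain, the logarithmic sensitivity of stationary averages is at most of order $n$ [8], [9]. A hold duration does not act in this way, and its effect turns out to be larger.

The steepest increase theorem of O'Cinneide and Yao [10]–[12] limits how fast a transition probability can rise in time, but not how fast it can fall. Aldous and Shepp [13] show that the Erlang chain is the most precise $n$-state timer. Norris, Peres, and Zhai [14] bound point probabilities of hitting times in discrete time by $n/t$, and by $\sqrt{2n}/t$ for reversible chains. We borrow their device of averaging over intermediate times. Our lower bound combines the Erlang timer with a counter of the kind used by Hellman and Cover [15].

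## III. Coarse-Grained Control

A system has $n\ge2$ states, an initial state, and an arbitrary action set. Action $a$ has a Markov generator $Q_a$ and a reward rate $r(x,a)\in[0,1]$. A policy $\pi$ assigns a finitely supported distribution of actions to each state.

At times $0,\delta,2\delta,\dots$, the policy reads the state and draws an action, which is held until the next reading. With horizon $H$, its performance is
$$
J^\pi(\delta)=\frac1H\,\mathbb E\int_0^\infty e^{-t/H}\,r(X_t,A_t)\,dt\in[0,1].
$$
We consider $0<\delta\le\delta_{\max}\le H$. Thus $\delta_{\min}=0$, as in the source selection used in the experiments of [1]. The letters $c,C$ denote positive absolute constants that may change from line to line.

## IV. Temporal Transfer Learning

### A. Problem Definitions

Fix any class $\Pi$ of policies, such as those using only local observations. Let $J^*(\delta)=\sup_{\pi\in\Pi}J^\pi(\delta)$.

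**Definition 1 (Generalization gap [1]).** If $\pi_S$ is trained at $\delta_S$, then $\Delta J(\delta_S,\delta_T)=J^{\pi_S}(\delta_S)-J^{\pi_S}(\delta_T)$.

**Definition 2 (Average suboptimality).** For policies $\pi_1,\dots,\pi_K\in\Pi$,
$$
\mathrm{Reg}=\frac1{\delta_{\max}}\int_0^{\delta_{\max}}\Big(J^*(\delta)-\max_kJ^{\pi_k}(\delta)\Big)\,d\delta .
$$
This is the uncovered area of [1], normalized by the range of durations. Let $K^*(\varepsilon)$ be the least $K$ for which $\mathrm{Reg}\le\varepsilon$ is attainable.

### B. Modeling Assumptions

We keep only one of the five assumptions of [1].

**Assumption 1 (Successful training).** Training at $\delta$ returns a policy in $\Pi$ that attains $J^*(\delta)$.

We say that training is *unrestricted* if $\Pi$ contains all policies and the returned policy is optimal from every initial state.

### C. Theoretical Analysis of the Generalization Gap

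For a sufficiently large absolute constant $C_0$, put
$$
L_\delta=\log\frac{2nH}{\delta},\qquad \theta(\delta)=C_0\min\big\{n^{3/2}L_\delta^{9},\ n^2L_\delta\big\}.
$$

**Theorem 1 (Rate-free generalization gap).** *For every system and every policy,*
$$
\Big|\frac{dJ^\pi}{d\log\delta}\Big|\le\theta(\delta),\qquad \Big|\frac{d^2J^\pi}{(d\log\delta)^2}\Big|\le\theta(\delta)^2 .
$$
*In particular, $|\Delta J(\delta_S,\delta_T)|\le\theta(\min\{\delta_S,\delta_T\})\,|\log(\delta_S/\delta_T)|$.*

The proof, in Appendix C, rests on two estimates for a single hold. In both, $P(t)=e^{tQ}=(p_{xy}(t))$ is any Markov chain on $N\ge2$ states. Identically zero entries are omitted from ratios.

**Lemma 2 (Moment bound).** *For $q\ge2$ and $t>0$,*
$$
\sum_y p_{xy}(t)\,\big|p'_{xy}(t)/p_{xy}(t)\big|^q\le(4eqN/t)^q. \tag{1}
$$
*Consequently, for $j\in\{1,2\}$ and $0<\eta\le e^{-2}$,*
$$
\big|t^jp^{(j)}_{xy}(t)\big|\le C\big(N\log(1/\eta)\big)^j\big(p_{xy}(t)+\eta\big). \tag{2}
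$$

A fast directed cycle has relative sensitivity of order $N$, but it spreads its mass over many states. The next lemma shows that such spreading is unavoidable.

**Lemma 3 (Occupancy bound).** *For $L\ge\log N$ and $t>0$,*
$$
|t\,p'_{xy}(t)|\le C\sqrt N\,L^8\sum_z\min\{p_{xy}(t),p_{xz}(t)\}+Ce^{-L}.
$$

The proofs are in Appendices A and B. Informally, states occupied at the end of a hold are unavailable for remembering earlier holds. Lemma 3 charges about $\sqrt n$ for each occupied state, and a martingale argument limits the total number of charges to about $n$.

**Theorem 4 (Asymmetry of transfer).**

*(a) Under unrestricted training, for every horizon and all $\delta_T\le\delta_S$,*
$$
\Delta J(\delta_S,\delta_T)\le Cn^3\,\frac{\delta_S-\delta_T}{\delta_S}.
$$

*(b) For every sufficiently large $H/\delta_S$, there is a system with three states and two actions in which unrestricted training gives $\Delta J(\delta_S,\delta_T)\ge0.8$ for some $\delta_T$ with*
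$$
\delta_S<\delta_T\le\delta_S\Big(1+\frac{C}{\log(H/\delta_S)}\Big).
$$

Part (a) is proved in Appendix D and part (b) in Section V-A. The slopes $\theta_L$ and $\theta_R$, assumed equal in [1], can thus differ by an unbounded factor. Part (b) also shows that, for fixed $n\ge3$, the single logarithm in the bound $n^2L_\delta$ is necessary.

### D. Strategy for Source Task Selection

**Algorithm 1 (Cubic source selection).** Given a budget $K$:

1. Set $\delta^k=(k/K)^3\,\delta_{\max}$ for $k=0,\dots,K$.
2. Train $\pi_k$ at $\delta^k$ for $k=1,\dots,K$.
3. Use $\pi_k$ for all $\delta\in(\delta^{k-1},\delta^k]$.

The algorithm needs no knowledge of the system and no evaluations on target tasks. Doubling $K$ retains all earlier sources, so the budget need not be known in advance.

**Theorem 5 (Suboptimality of cubic selection).** *For every system and every class $\Pi$, Algorithm 1 satisfies*
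$$
\mathrm{Reg}\le C\,\theta(\delta_{\max})^2/K^2 .
$$
*Under unrestricted training it also satisfies $\mathrm{Reg}\le Cn^3/K$, for every horizon.*

The proof is in Appendix E.

### E. Lower Bounds on Suboptimality

**Theorem 6 (Matching lower bounds).** *Let $n$ be sufficiently large, $H\ge n^3\delta_{\max}$, and $\theta_0=n^{3/2}/\sqrt{\log n}$. There are an $n$-state system and a one-parameter class $\Pi$, with $J^*$ constant and attained, such that:*

*(a) $\Delta J(\delta_S,\delta_T)\ge c\min\{1,\theta_0^2(\delta_T/\delta_S-1)^2\}$ for all $\delta_S,\delta_T$.*

*(b) Any $K$ policies in $\Pi$ have $\mathrm{Reg}\ge c\min\{1,\theta_0^2/K^2\}$.*

*(c) CTTL has $\mathrm{Reg}\ge c\min\{1,\theta_0/K\}$. GTTL, selecting sources by its linear model, has $\mathrm{Reg}\ge c/K$.*

Part (a) shows that the exponent $3/2$ in Theorem 1 is optimal. In this range of $n$ and $H$, and for $\varepsilon\le c$, Theorems 5 and 6 give
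$$
\frac{c\,n^{3/2}}{\sqrt{\varepsilon\log n}}\ \le\ \sup_{\text{system},\,\Pi}K^*(\varepsilon)\ \le\ \frac{C\,n^{3/2}\log^9(H/\delta_{\max})}{\sqrt\varepsilon}.
$$

## V. Worst-Case Scenarios

### A. A Short Window

This system proves Theorem 4(b). Scale time so that $\delta_S=1$, and choose $\lambda>1$ with $\lambda e^{-\lambda}=40/H$. Then $\lambda\sim\log H$.

The states are $0,1,2$, and the system starts at $0$. Action *go* makes the transitions $0\to1\to2$, each at rate $\lambda$, and earns nothing. Action *wait* makes the transition $2\to0$ at rate $\lambda$ and earns reward $1$ in state $1$ only.

At $\delta=1$, use *go* at $0$ and *wait* elsewhere. Each attempt from $0$ ends its first hold at state $1$ with probability $40/H$, and an attempt lasts at most three holds on average. Hence $J^*(1)\ge1-3/40$.

Now let $\delta=1+8/\lambda$. No reward is earned until state $1$ is read. A hold started elsewhere ends there with probability at most $\lambda\delta e^{-\lambda\delta}=40\delta e^{-8}/H$. Since $\sum_{j\ge1}e^{-j\delta/H}\le H/\delta$, every policy has $J^\pi(\delta)\le40e^{-8}<0.1$. ∎

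### B. Counters with a Shared Timer

This system is used for Theorem 6. Let $k=\lfloor(n-1)/5\rfloor$ and $\beta=c_1\sqrt{k/\log k}$, with $c_1$ small.

**States.** There are two counters, each with states $-k,\dots,k$. State $k$ of the first is identified with state $0$ of the second. There are also timer states $d_1,\dots,d_{k-1}$ and a sink. Any remaining states are unused. The system starts at $0$ in the first counter.

**Actions.** For each interior counter state $i$ and each $\tau\in(0,\delta_{\max}]$, action $(i,\tau)$ has the transitions
$$
i\to d_1\to\cdots\to d_{k-1}\to i-1\to i+1 .
$$
The first $k$ have rate $k/\tau$ and the last has rate $\beta/\tau$. This action also sends every state to the sink at rate $k^{-3}/\tau-1/H\ge0$, and it earns nothing. Two further actions freeze the state, with reward rates $0$ and $1$.

**Policies.** Policy $\pi_\tau$ uses $(i,\tau)$ at each interior counter state $i$. It freezes with reward $1$ at state $-k$ of the second counter, and with reward $0$ at all other states. Let $\Pi=\{\pi_\tau\}$.

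The timer turns a relative change of $1/\beta$ in $\delta$ into a constant bias between up and down. The counters detect a bias of $1/k$. The performance of each policy therefore has a peak of relative width $1/(k\beta)$, as Appendix F verifies.

## VI. Conclusion

In finite-state systems, a linear bound on the generalization gap holds without further assumptions, provided that distance is measured in $\log\delta$. Its worst-case slope is $\widetilde\Theta(n^{3/2})$, and cubic spacing is a near-optimal way to choose sources.

These are worst-case results for stationary policies in continuous time. We have not optimized the constants or the power of the logarithm. The lower bound on $K^*$ uses a restricted policy class, and its order in $n$ under unrestricted training remains open. So does the best exponent in Theorem 4(a).

## Appendix A: Proof for Lemma 2

Write $p_y=p_{xy}(t)$, $s_y=p_y'/p_y$, $\Phi(s)=|s|^q$, and $I=\sum_yp_y\Phi(s_y)$. Both $p$ and $p'$ solve the forward equation, so
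$$
-I'=\sum_{z\ne y}p_zQ_{zy}\big[\Phi(s_z)-\Phi(s_y)-\Phi'(s_y)(s_z-s_y)\big].
$$
Every bracket is nonnegative. If $s_z<s_y$, it equals $\int_{s_z}^{s_y}(\sigma-s_z)\Phi''(\sigma)\,d\sigma$. Here $\sigma-s_z\ge d(\sigma):=\min_w|\sigma-s_w|$.

The flow from $\{z:s_z<\sigma\}$ to $\{y:s_y>\sigma\}$ is at least the net flow $\sum_{s_y>\sigma}p_ys_y$. Since $\sum_yp_ys_y=0$, the net flow is the sum of $p_y|s_y|$ over those $y$ for which $\sigma$ lies between $0$ and $s_y$. Therefore
$$
-I'\ge\sum_yp_y|s_y|\,\Big|\int_0^{s_y}d(\sigma)\Phi''(\sigma)\,d\sigma\Big| .
$$
Keep only the subinterval of length $\ell=|s_y|/q$ ending at $s_y$. There $\Phi''\ge q^2|s_y|^{q-2}/e$. Also $\int d\ge\ell^2/(4N)$ on it, because $\{d\le u\}$ has measure at most $2Nu$. By Jensen's inequality,
$$
-I'\ge\frac1{4eN}\sum_yp_y|s_y|^{q+1}\ge\frac{I^{1+1/q}}{4eN}.
$$
Thus $(I^{-1/q})'\ge1/(4eqN)$ while $I>0$, which proves (1).

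By Hölder's inequality, for $0\le f\le1$,
$$
|P'(t)f|\le(4eqN/t)\,(P(t)f)^{1-1/q}. \tag{3}
$$
Next, $P''(t)=P'(t/2)^2$. Applying (1) to each half of the time interval and then using Hölder's inequality gives $|p''_{xy}|\le(8eqN/t)^2p_{xy}^{1-1/q}$. For $q=\log(1/\eta)$ we have $p^{1-1/q}\le e(p+\eta)$, and (2) follows. ∎

## Appendix B: Proof for Lemma 3

We place random marks on the path at a rate that reflects how long it lingers. Paths with many marks have a smooth law in time, and paths with few marks cannot concentrate on any one state.

**Step 0: Setup.** Scale to $t=1$. We may assume that $L$ exceeds a large absolute constant. Put
$$
b=\lceil15L\rceil,\quad\Lambda=2^b,\quad\eta=\Lambda^{-10},\quad m=20b,\quad M=m^2 .
$$

Replace $Q$ by $\Lambda(P(1/\Lambda)-I)$. This replaces $P(1)$ and $P'(1)$ by $\mathbb EP(\tau)$ and $\Lambda\,\mathbb E[P(\tau+1/\Lambda)-P(\tau)]$, where $\Lambda\tau$ is Poisson with mean $\Lambda$. We have $\mathbb E|\tau-1|\le\Lambda^{-1/2}$ and $\mathbb P(\tau<1/2)\le e^{-\Lambda/8}$. By (2), each entry changes by at most $CN^2\Lambda^{-1/2}$, so each side of the lemma changes by at most $Ce^{-L}$. We may therefore assume that all exit rates are at most $\Lambda$.

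For $\omega>0$, let $R=(\omega-Q)^{-1}$ and $\rho_z(\omega)=\omega R_{zz}$. Then $\omega/(\omega+\Lambda)\le\rho_z\le1$. The function $\rho_z$ is nondecreasing, since $\rho_z'=R_{zz}-\omega\sum_wR_{zw}R_{wz}$ and $R_{wz}\le R_{zz}$.

The expected time at $z$ in an interval of given length is largest when the interval begins at $z$. Summing over consecutive intervals gives
$$
\int_0^{1/\omega}p_{zz}(v)\,dv\ge(1-e^{-1})\,\rho_z(\omega)/\omega. \tag{4}
$$
Starting from $z$, the time spent at $z$ before an independent exponential clock of rate $\omega$ is exponential with mean $\rho_z/\omega$. Hence, from any starting state, the time $\ell$ spent at $z$ in an interval of length $2/\omega$ satisfies
$$
\mathbb P(\omega\ell>a\rho_z)\le e^{2-a},\qquad\mathbb E[\omega\ell]\le3\rho_z. \tag{5}
$$

For $\omega\in\{2,4,\dots,\Lambda\}$, let *$\omega$-marks* occur at rate
$$
V_\omega(z)=c_0\,\omega\rho_z(\omega)/L
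$$
while the chain is at $z$. The small constant $c_0$ is fixed in Step 1. Couple the marks by thinning, so that every $\omega$-mark is a $2\omega$-mark. Let $\nu_\omega(t)$ count the $\omega$-marks up to time $t$, and define
$$
\begin{aligned}
U_\omega(t,y)&=\mathbb P_x(X_t=y,\ \nu_\omega(t)<M),&\sigma_\omega&=\mathbb P_x(\nu_\omega(1)<M),\\
E_\omega(t,y)&=p_{xy}(t)-U_\omega(t,y),&F_\omega&=U_\omega-U_{2\omega}\quad(\omega<\Lambda).
\end{aligned}
$$

**Step 1: One mark damps high frequencies.** Let $T$ be the first $\omega$-mark. We claim that, for complex $|f|\le1$ and real $|\xi|\ge\omega$,
$$
u(z):=\mathbb E_z[e^{-i\xi T}f(X_T)]\quad\text{satisfies}\quad|u|\le1/2. \tag{6}
$$

Take $\xi>0$ and any initial state. The martingale $Y_t=\mathbb E[e^{-i\xi T}f(X_T)\mid\mathcal F_t]$ is bounded by $1$, so
$$
\int_0^\infty\mathbb E|Y_{t+v}-Y_t|^2\,dt\le v .
$$
Before $T$ it equals $e^{-i\xi t}u(X_t)$. Suppose that $X_t=z$, $T>t$, and $v\le1/\xi$. With probability at least $p_{zz}(v)/e$, we have $X_{t+v}=z$ and $T>t+v$. In that case $|Y_{t+v}-Y_t|\ge|u(z)|\xi v/2$. Writing $g_z$ for the expected time at $z$ before $T$, we obtain
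$$
\sum_zg_z|u(z)|^2\xi^2p_{zz}(v)\le4e/v .
$$
Integrate from $v_0=1/(4(\xi+\Lambda))$ to $1/\xi$. Since $v_0\le\rho_z(\xi)/(4\xi)$, (4) shows that the integral of $p_{zz}$ is at least $\rho_z(\xi)/(3\xi)$. Hence $\sum_zg_z|u(z)|^2\xi\rho_z(\xi)\le CL$.

Because $\mathbb P(X_T=z)=g_zV_\omega(z)$, it follows that $\mathbb E|u(X_T)|^2\le Cc_0$. Choose $c_0$ to make this at most $1/64$. Then, with probability at least $3/4$, the chain visits $\{|u|\le1/4\}$ before $T$. Optional stopping at the earlier of that visit and $T$ proves (6).

**Step 2: Many marks give smoothness.** We claim that $F=E_\omega(\cdot,y)$ and $F=F_\omega(\cdot,y)$ both satisfy
$$
|F'(t)|\le C\omega L\,F(t)+\eta\qquad(0\le t\le1). \tag{7}
$$
We treat $F_\omega$. The proof for $E_\omega$ is the same, with $\omega$-marks and without the counter below.

Extend the state to $\zeta_t=(X_t,\min\{\nu_\omega(t),M\})$. Let $\mathcal T(t)$ be the matrix density of the time of the first $2\omega$-mark and the extended state just after it. Use the maximum row-sum norm. By (6), the Fourier transform satisfies $\|\widehat{\mathcal T}(\xi)\|\le1/2$ for $|\xi|\ge2\omega$. Since $\|Q-V_{2\omega}\|\le3\Lambda$, it also satisfies $\|\widehat{\mathcal T}(\xi)\|\le2\Lambda/|\xi|$ for $|\xi|\ge6\Lambda$. Thus the convolution power $\mathcal W=\mathcal T^{*m}$ obeys
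$$
\int_{|\xi|\ge2\omega}|\xi|\,\|\widehat{\mathcal W}(\xi)\|\,d\xi\le C\Lambda^22^{-m}. \tag{8}
$$
In particular, $\mathcal W$ is continuously differentiable and $\mathcal W(0)=0$.

Define $\|\mathcal B\|_1=\max_\zeta\sum_{\zeta'}\int_0^1|\mathcal B_{\zeta\zeta'}|$. This norm is submultiplicative under convolution on $[0,1]$. Fix a Schwartz function $\phi$ with $\widehat\phi=1$ on $[-2,2]$, and put $\phi_\omega(t)=\omega\phi(\omega t)$. By (8), $\mathcal W'-\mathcal W*\phi_\omega'$ has norm at most $C\Lambda^22^{-m}$ at every time. Each row of $\mathcal W$ has total mass $1$, so $\|\mathcal W'\|_1\le\alpha$ for some $\alpha=C\omega$.

We now apply Lipschitz truncation [16] to each entry $w$ of $\mathcal W$:
$$
g(t)=\min_{0\le s\le1}\Big\{w(s)+4\alpha\Big|\int_s^tw\Big|\Big\}.
$$
Then $0\le g\le w$ and $|g'|\le4\alpha w$ almost everywhere. Every point where $g<w$ lies in a relatively open interval $I$ with $4\alpha\int_Iw<\int_I|w'|$. A finite cover by intervals has a subcover of overlap at most two, so
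$$
\int_{\{g<w\}}w\le\frac1{2\alpha}\int_0^1|w'| .
$$
Hence $\mathcal W=\mathcal G+\mathcal B$, where both parts are nonnegative and vanish at $0$, and
$$
|\mathcal G'|\le4\alpha\mathcal W,\qquad\|\mathcal B\|_1\le\tfrac12,\qquad\|\mathcal B'\|_1\le5\alpha .
$$

Let $h_\zeta(t)$ be the probability, starting from $\zeta$, of being at $y$ with counter below $M$ at time $t$. Conditioning on the $M$th $2\omega$-mark shows that $F$ is the $(x,0)$ entry of $\mathcal W^{*m}*h$. Expand
$$
\mathcal W^{*m}=\sum_{j=0}^{m-1}\mathcal B^{*j}*\mathcal G*\mathcal W^{*(m-1-j)}+\mathcal B^{*m}.
$$
Differentiate $\mathcal G$ in each summand and one $\mathcal B$ in the last term. Since $\mathcal B\le\mathcal W$, we get $|F'|\le4\alpha mF+10\alpha2^{-m}$. This proves (7).

**Step 3: Few marks force spreading.** We claim that
$$
W:=\omega\int_{1-1/\omega}^1U_\omega(t,y)\,dt\le C\sqrt N\,L^5\,\frac{\sigma_\omega}{\omega}+C\eta. \tag{9}
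$$
Call an extended state *live* if its counter is below $M$. There are $NM$ live states. From a live state $\zeta$, let $S_\zeta(t)$ be the probability of being live at time $t$. Let $h_\zeta\le S_\zeta$ be as in Step 2. Marks occur at rate at most $\omega$, so $S_\zeta(t-v)\le e^{\omega v}S_\zeta(t)$.

For $1\le j\le\omega/2$, put
$$
I_j=\Big[\frac{j-1}\omega,\frac j\omega\Big],\qquad a_{j\zeta}=\omega\int_{1-(j+1)/\omega}^{1-(j-1)/\omega}\frac{h_\zeta(t)}{S_\zeta(t)+\eta}\,dt\le2 .
$$
For $s\in I_j$, the Markov property at time $s$ gives
$$
W\le e\sum_{\zeta\text{ live}}\mathbb P(\zeta_s=\zeta)\,a_{j\zeta}\,\big(S_\zeta(1-s)+\eta\big)\le e\,\mathbb E[a_{j\zeta_s};\,\nu_\omega(1)<M]+2e\eta .
$$
Let $Z_{j\zeta}$ be the fraction of $I_j$ spent at $\zeta$. Averaging over $s\in[0,1/2]$ yields
$$
W\le\frac{2e}\omega\,\mathbb E\Big[\sum_{j,\zeta}a_{j\zeta}Z_{j\zeta};\ \nu_\omega(1)<M\Big]+2e\eta. \tag{10}
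$$

We first bound $\sum a_{j\zeta}^2$. Applying (5) from the lower limit of the integral defining $a_{j\zeta}$ gives $a_{j\zeta}\le3e^2\rho_y$. A live path receives at most $M$ further marks before it ceases to be live. Thus $\Theta(t)=\frac{V_\omega(y)}M\int_t^\infty h_\zeta$ is at most $S_\zeta(t)$, and
$$
\sum_ja_{j\zeta}\le\frac{2\omega M}{V_\omega(y)}\int_0^\infty\frac{-\Theta'}{\Theta+\eta}\le\frac{2\omega M}{V_\omega(y)}\log(1+1/\eta)\le\frac{CL^4}{\rho_y}.
$$
Multiplying the two bounds and summing over $\zeta$ gives $\sum_{j,\zeta}a_{j\zeta}^2\le CNL^6$.

We next bound $\sum Z_{j\zeta}^2$. Write $z$ for the state component of $\zeta$. Outside an event of probability $C\eta$, both of the following hold:

- $Z_{j\zeta}\le CL\rho_z$ for all $j,\zeta$. This follows from (5) and a union bound.
- If $\nu_\omega(1)<M$, then $\int_0^1V_\omega(X_t)\,dt\le4M$. This follows because a Poisson variable of mean $\mu$ is below $M$ with probability at most $2^Me^{-\mu/2}$.

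When both hold and $\nu_\omega(1)<M$,
$$
\sum_{j,\zeta}Z_{j\zeta}^2\le CL\,\omega\int_0^1\rho_{X_t}\,dt\le CL^4 .
$$
By Cauchy–Schwarz, the sum in (10) is then at most $C\sqrt NL^5$. On the exceptional event it is at most $\omega$. This proves (9).

**Step 4: Summing over scales.** By (7) and Grönwall's inequality, $F_\omega(1,z)\le C(F_\omega(t,z)+\eta)$ for $1-1/(\omega L)\le t\le1$. Averaging over these $t$ and using (9), we get, for every state $z$,
$$
F_\omega(1,z)\le C_1\sqrt NL^6\sigma_\omega/\omega+CL\eta. \tag{11}
$$
At the top scale, $V_\Lambda\ge c_0\Lambda/(2L)$, so $\sigma_\Lambda\le\eta$. The forward equation then gives $|\partial_tU_\Lambda(1,y)|\le C\Lambda\eta$.

Write $p_z=p_{xz}(1)$ and $B=\{z:p_z>p_y\}$. Let $\Omega$ be the least power of two above $4C_1(|B|+1)\sqrt NL^6$. Then $\Omega<\Lambda$ and
$$
U_\Omega=\sum_{\Omega\le\omega<\Lambda}F_\omega+U_\Lambda .
$$
Sum (11) over $z\in B$ and these dyadic $\omega$, using $\sigma_\omega\le\sigma_\Omega$. This gives
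$$
\sigma_\Omega\le\sum_{z\notin B}p_z+\tfrac12\sigma_\Omega+CNL^2\eta. \tag{12}
$$
Finally, differentiate $p_{xy}=E_\Omega+\sum_\omega F_\omega+U_\Lambda$. There are at most $b$ scales, so (7), (11), and (12) give
$$
|p'_{xy}(1)|\le C\sqrt NL^8\Big((|B|+1)p_y+\sum_{z\notin B}p_z\Big)+C\Lambda^2\eta .
$$
Since $y\notin B$, the bracket is at most $2\sum_z\min\{p_y,p_z\}$. ∎

## Appendix C: Proof for Theorem 1

Add absorbing states $\top$ and $\bot$, entered from $x$ under action $a$ at rates $r(x,a)/H$ and $(1-r(x,a))/H$. Let $N=n+2$, and let $P$ be the transition matrix of the augmented system over one hold under $\pi$. The performance from $x$ is the probability $v_x$ of absorption at $\top$, and $Pv=v$.

For $g$ vanishing at $\top$ and $\bot$, let $Gg=\sum_{j\ge0}P^jg$. Then $\|Gg\|_\infty\le(2H/\delta)\|g\|_\infty$. Define
$$
\|f\|_*=\|f\|_\infty+\big\|G|f-Pf|\big\|_\infty .
$$

For convex $\phi$, put $D_\phi(x)=\sum_yP_{xy}[\phi(f_y)-\phi(f_x)-\phi'(f_x)(f_y-f_x)]$. Then
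$$
GD_\phi=G(P-I)\phi(f)+G\big[\phi'(f)(f-Pf)\big]. \tag{13}
$$
The first term telescopes. Hence, if $\|f\|_*\le1$ and $|\phi'|\le\kappa$ on $[-1,1]$, then $GD_\phi\le3\kappa$. Write $d_{xy}=|f_y-f_x|$. We use two choices of $\phi$.

*First choice.* Let $\phi(s)=2\sum_j(s-m_j)_+$, where the $m_j$ are the midpoints between consecutive distinct values of $f$. Each midpoint between $f_x$ and $f_y$ contributes at least the length of its gap to the bracket in $D_\phi$. The bracket is therefore at least $d_{xy}$, and
$$
G\Big[x\mapsto\sum_yP_{xy}d_{xy}\Big]\le6N. \tag{14}
$$

*Second choice.* Fix $z$ and let $\epsilon=\delta/H$. Take $\phi''(s)=1/(|s-f_z|+\epsilon)$ and $\phi'(f_z)=0$, so that $\kappa\le CL_\delta$. If $d_{xy}\ge d_{xz}$, the bracket is at least
$$
\frac{d_{xy}^2}{4d_{xy}+2\epsilon}\ge\frac{d_{xy}}4-\frac\epsilon8 .
$$
Thus $G[x\mapsto\sum_yP_{xy}d_{xy}\mathbf 1\{d_{xy}\ge d_{xz}\}]\le CL_\delta$. Sum over $z$, and charge each pair $(y,z)$ to the member whose value is farther from $f_x$. This gives
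$$
G\Big[x\mapsto\sum_{y,z}\min\{P_{xy},P_{xz}\}\,d_{xy}\Big]\le CNL_\delta. \tag{15}
$$

Let dots denote derivatives in $\log\delta$. The right sides of (2) and Lemma 3 are concave in the transition probabilities, so both bounds survive averaging over actions. Also, $|\dot Pf|(x)\le\sum_y|\dot P_{xy}|d_{xy}$, and likewise for $\ddot P$.

Combine (14) with (2) at $\eta=\delta/(8H)$. Combine (15) with Lemma 3 at $L=L_\delta$. For every $f$, we obtain
$$
\big\|G|\dot Pf|\big\|_\infty\le\theta_1\|f\|_*,\qquad\big\|G|\ddot Pf|\big\|_\infty\le CN^3L_\delta^2\|f\|_*,
$$
where $\theta_1=C\min\{N^{3/2}L_\delta^9,\,N^2L_\delta\}$.

Differentiating $v=Pv$ gives $\dot v=G\dot Pv$ and $\ddot v=G\ddot Pv+2G\dot P\dot v$. Since $\|v\|_*=1$, we have $\|\dot v\|_\infty\le\theta_1$ and $\|\dot v\|_*\le2\theta_1$. Therefore $\|\ddot v\|_\infty\le CN^3L_\delta^2+4\theta_1^2\le C\theta_1^2$. ∎

## Appendix D: Proof for Theorem 4(a)

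We use the steepest increase theorem [10], [11]; see also [12]. It states: *if $g$ is the density of a phase-type distribution with $N$ phases, then $g(t)/t^{N-1}$ is nonincreasing on $(0,\infty)$.*

Kill an $N$-state chain at rate $\epsilon$ at $y$ and at rate $\epsilon^2$ elsewhere. Then $g/\epsilon\to p_{xy}$ as $\epsilon\to0$. Hence, entrywise,
$$
P(t)\le(t/s)^NP(s)\qquad(t\ge s>0). \tag{16}
$$

Scale so that $\delta_S=1$ and $\delta_T=1-h$. We may assume that $N^3h\le c$, since otherwise the claim is trivial. Work in the augmented system, and let $v$ be the optimal value at duration $1$.

Fix a state $x$ and an action that $\pi_S$ uses there, with semigroup $P(t)$. Bellman optimality gives $P(1)v\le v$, with equality at $x$. Put
$$
f=(v_x-v)_+,\qquad\varphi(t)=P(t)f(x),\qquad\psi(t)=P(t)(v-v_x)_+(x).
$$
Then $\varphi(1)=\psi(1)$ and $P(1)f\ge f$.

We show that $|\varphi'|\le CN^2\varphi$ on $[1/2,1]$. Let $w=\int_0^\infty e^{-Nt}P(t)f\,dt$. By (16),
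$$
P(t)f\le P(t+1)f\le(1+t)^NP(1)f,
$$
so $w\le2P(1)f$. For $t\in[1/2,1]$, (16) also gives $P(t)f\ge2^{-N}P(1)f\ge2^{-N}f$. Thus $f\le Aw$ with $A=2(2e)^N$.

If $w_x=0$, then $\varphi\equiv0$. Otherwise, consider the Doob transform $e^{-Nt}p_{yz}(t)w_z/w_y$ on $\{w>0\}$. It is a sub-Markov semigroup, because $e^{-Nt}P(t)w\le w$. Add a cemetery state and apply (3), with $q=N$, to the function $f/(Aw)$. Its expectation from $x$ is
$$
\tilde\varphi(t)=\frac{e^{-Nt}\varphi(t)}{Aw_x}\ge e^{-CN}\qquad(1/2\le t\le1).
$$
Hence $|\tilde\varphi'|\le CN^2\tilde\varphi^{1-1/N}\le CN^2\tilde\varphi$, and the bound on $\varphi'$ follows.

This bound and (16) give
$$
\psi(1-h)\ge(1-h)^N\varphi(1)\ge(1-CN^2h)\,\varphi(1-h).
$$
Now let $P$ and $G$ be as in Appendix C, for $\pi_S$ at duration $1-h$. Averaging the last inequality over actions yields
$$
(v-Pv)(x)\le CN^2h\sum_yP_{xy}|v_y-v_x| .
$$
Put $\mathcal D=G(v-Pv)_+$. Apply (13) to $v$ with the first choice of $\phi$, for which $0\le\phi'\le2N$. It gives
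$$
G\Big[x\mapsto\sum_yP_{xy}|v_y-v_x|\Big]\le2N(1+\mathcal D).
$$
Therefore $\mathcal D\le CN^3h(1+\mathcal D)$, and so $\mathcal D\le CN^3h$. The generalization gap is $G(v-Pv)\le\mathcal D$, evaluated at the initial state. ∎

## Appendix E: Proof for Theorem 5

Let $u=\log\delta$, $u_k=\log\delta^k$, and $\theta_k=\theta(\delta^k)$. Since $\theta_k\le\theta_K(1+3\log(K/k))^9$, we have $\sum_{k=1}^K\theta_k^2\le CK\theta_K^2$.

The $k$th cell has weight $w_k=(k^3-(k-1)^3)/K^3\le3k^2/K^3$. For $k\ge2$, its length in $u$ is $\ell_k\le6/k$. The first cell contributes at most $K^{-3}$.

Let $b_k$ be the derivative of $J^{\pi_k}$ in $u$ at $u_k$, so that $|b_k|\le\theta_k$. On the $k$th cell, adding $\theta_{k-1}^2u^2/2$ makes every $J^\pi$ convex, by Theorem 1. It therefore also makes $J^*$ convex.

We use the usual chord and tangent comparison [17]. The modified $J^*$ lies below its chord, and the modified $J^{\pi_k}$ lies above its tangent at $u_k$. The slope of the chord lies between the slopes of the modified $J^{\pi_{k-1}}$ at $u_{k-1}$ and the modified $J^{\pi_k}$ at $u_k$. Hence, throughout the cell,
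$$
0\le J^*-J^{\pi_k}\le\ell_k\big(b_k-b_{k-1}+\theta_{k-1}^2\ell_k\big).
$$
Summing over cells gives
$$
\mathrm{Reg}\le\frac1{K^3}+\frac{18}{K^3}\sum_{k=2}^K\big(k(b_k-b_{k-1})+6\theta_{k-1}^2\big).
$$
Summation by parts bounds $\sum_kk(b_k-b_{k-1})$ by $K\theta_K+2\sum_k\theta_k$. The first claim follows.

Under unrestricted training, apply Theorem 4(a) from $\delta^k$ to $\delta$, and again from $\delta$ to $\delta^{k-1}$. On the $k$th cell this gives
$$
J^*(\delta)-J^{\pi_k}(\delta)\le J^*(\delta^{k-1})-J^*(\delta^k)+Cn^3\ell_k .
$$
The weights increase and $0\le J^*\le1$, so the weighted sum of the differences is at most $w_K\le3/K$. Also $\sum_{k\ge2}w_k\ell_k\le C/K$. This proves the second claim. ∎

## Appendix F: Proof for Theorem 6

Use the system of Section V-B, and put $t=\delta/\tau$ and $\kappa=k^{-3}$. Ignoring the sink, let $p_+(t)$ and $p_-(t)$ be the probabilities that a hold moves the counter up and down. The counter stays in place with probability $e^{-kt}$. A hold that ends in the timer forfeits the reward.

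Discounting and the sink together contribute a factor $e^{-\kappa t}$ per hold. After summing over stays, the two moves have weights $p_\pm/(e^{\kappa t}-e^{-kt})$. Put
$$
\chi(t)=\frac{e^{\kappa t}-e^{-kt}}{2\sqrt{p_+p_-}}\ge1 .
$$
The gambler's ruin recursion shows that exit at $\pm k$ from $0$ has weight $(p_+/p_-)^{\pm k/2}/(2T_k(\chi))$, where $T_k$ is the Chebyshev polynomial. Reward requires an upward exit followed by a downward exit. Thus
$$
J^{\pi_\tau}(\delta)=\frac1{4\,T_k(\chi(t))^2}. \tag{17}
$$

*Near the peak.* Let $\Gamma_\lambda$ be a sum of $k$ independent exponentials of rate $\lambda$. Direct integration gives
$$
p_-=e^{-\beta t}(1-\beta/k)^{-k}\,\mathbb P(\Gamma_{k-\beta}\le t),\qquad p_+=\mathbb P(\Gamma_k\le t)-p_- .
$$
Define $t_0$ by $e^{-\beta t_0}(1-\beta/k)^{-k}=1/2$, and let $s=\beta(t-t_0)$. Then $t_0\ge1+(\log2)/\beta$, and $t_0\to1$ as $k\to\infty$.

For $|s|\le0.1$, the time $t$ exceeds the means of both gamma variables by at least $1/(2\beta)$. By Chernoff's bound, both upper tails are at most $e^{-ck/\beta^2}$, which is at most $k^{-10}$ when $c_1$ is small. By the forward equation, their $j$th derivatives are at most $(2k)^jk^{-10}$. Hence, together with two derivatives in $s$,
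$$
\chi=\big(1-(1-e^{-s})^2\big)^{-1/2}+O(k^{-3}).
$$
The main term is $1+s^2/2+O(s^3)$. So, on a fixed interval $|s|\le s_0$, the function $\chi$ has a minimizer $t^*\in(1,2)$, with
$$
\chi(t^*)=1+O(k^{-3}),\qquad\chi(t)-\chi(t^*)\ge\beta^2(t-t^*)^2/4 .
$$

*Away from the peak.* Let $\bar p=p_+/(1-e^{-kt})$. Since $p_++p_-\le1-e^{-kt}$, we have $\chi\ge(4\bar p(1-\bar p))^{-1/2}$.

The function $p_+$ is increasing, and $\bar p=(1+o(1))p_+$ for $t\ge1/2$. For $t<1/2$, $\bar p$ is at most the probability that $k-1$ exponentials of rate $k$ sum to less than $1/2$, which is $o(1)$. Hence $|\bar p-1/2|\ge c$, and so $\chi\ge1+c$, whenever $|s|\ge s_0$.

*Part (a).* We have $T_k'\ge k^2$ on $[1,\infty)$ and $T_k(\chi(t^*))\le2$. By (17), $J^*$ is constant and is attained exactly at $\tau=\delta/t^*$. Writing $\sigma=t^*\tau$ for the peak of $\pi_\tau$, and using $k\beta\ge c\theta_0$, we obtain
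$$
J^*-J^{\pi_\tau}(\delta)\ge c\min\big\{1,\theta_0^2(\delta/\sigma-1)^2\big\}. \tag{18}
$$

*Part (b).* All peaks are at most $2\delta_{\max}$. At least half of $(0,\delta_{\max}]$ lies at distance at least $\delta_{\max}/(4K)$ from all $K$ peaks. There $|\delta/\sigma-1|\ge1/(8K)$ for every peak, and (18) applies.

*Part (c).* CTTL trains at the midpoints of $K$ equal cells. On half of the $j$th cell, $|\delta/\sigma-1|\ge1/(4j+1)$ for every source $\sigma$. By (18), each cell with $j\le\min\{K,\theta_0\}$ contributes at least $c/K$.

GTTL starts at the midpoint. By [1, Theorem 1], it splits a leftmost segment $[0,a]$ at $a/3$, with modeled gain $a^2/3$ per unit slope. Some segment always offers gain at least $\delta_{\max}^2/(8K^2)$. Thus no source lies below $\delta_{\max}/(5K)$, and (18) gives a constant loss for all $\delta\le\delta_{\max}/(10K)$. ∎

## References

[1] J.-H. Cho, S. Li, J. Kim, and C. Wu, "Temporal transfer learning for traffic optimization with coarse-grained advisory autonomy," arXiv:2312.09436.

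[2] M. Sridhar and C. Wu, "Piecewise constant policies for human-compatible congestion mitigation," *IEEE ITSC*, 2021.

[3] A. M. Metelli, F. Mazzolini, L. Bisi, L. Sabbioni, and M. Restelli, "Control frequency adaptation via action persistence in batch reinforcement learning," *ICML*, 2020.

[4] C. Tallec, L. Blier, and Y. Ollivier, "Making deep Q-learning methods robust to time discretization," *ICML*, 2019.

[5] J.-H. Cho, V. Jayawardana, S. Li, and C. Wu, "Model-based transfer learning for contextual reinforcement learning," *NeurIPS*, 2024.

[6] T. Zhou, J.-H. Cho, and C. Wu, "Structure detection for contextual reinforcement learning," arXiv:2601.08120.

[7] J.-H. Cho, H. Zhang, S. Du, R. Dong, and C. Wu, "Formalizing and estimating task-space complexity for zero-shot generalization," arXiv:2606.20967.

[8] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, 1993.

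[9] J. A. Owen and J. M. Horowitz, "Size limits sensitivity in all kinetic schemes," arXiv:2112.07777.

[10] C. A. O'Cinneide, "Phase-type distributions: Open problems and a few properties," *Stochastic Models*, vol. 15, 1999.

[11] R. Yao, "A proof of the steepest increase conjecture of a phase-type density," *Stochastic Models*, vol. 18, 2002.

[12] Q.-M. He, G. Horváth, I. Horváth, and M. Telek, "Moment bounds of PH distributions with infinite or finite support based on the steepest increase property," *Adv. Appl. Probab.*, vol. 51, 2019.

[13] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[14] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822.

[15] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[16] E. Acerbi and N. Fusco, "Semicontinuity problems in the calculus of variations," *Arch. Rational Mech. Anal.*, vol. 86, 1984.

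[17] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, 1992.
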